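# The Price of Independent Neighbor Samples in Cooperative Graphon Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling lets each member of a large cooperative population act on the states of a few neighbors. For graphon-weighted interactions, Anand, Hoffmann, Liaw and Wierman (2026) state an optimality gap of $\tilde O(\kappa^{-1/2})$ with $\kappa$ samples per agent, and ask for a matching lower bound. We show that, for the team return, no policy attains this rate: agents holding independent samples cannot agree closely enough. We then determine the optimal rate for graphons bounded away from zero. Let $\gamma$ be the discount factor and $L$ the Lipschitz constant of the transitions. If $\gamma(1+L)<1$, the minimax gap is $\Theta(\kappa^{-1/4})$ at every graphon rank. If $\gamma(1+L)>1$, heterogeneity changes the exponent. With $\theta=\ln(1/\gamma)/\ln(1+L)$, the gap at rank $d\le\sqrt\kappa$ is $(d^{1-\theta}/\kappa)^{\theta/(2+2\theta)}$ up to a factor $O(\sqrt{\ln\kappa})$, and at higher ranks it is $\Theta(\kappa^{-\theta/4})$. The lower bound embeds an error-correcting code in the graphon.

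## 1 Introduction

Mean-field methods make cooperative multi-agent reinforcement learning (MARL) tractable by summarizing an agent's neighbors in a distribution (Yang et al., 2018). Graphons extend this idea to populations in which different agents weight their neighbors differently (Hu et al., 2023). Computing the weighted distribution still requires observing the whole population.

Graphon Mean-Field Subsampling (`GMFS`; Anand et al., 2026) removes this requirement. Each agent draws its own $\kappa$ neighbors according to the graphon weights and acts on what it sees. The stated optimality gap, $\tilde O(\kappa^{-1/2})$, is the rate at which one agent can estimate its neighborhood.

A team faces a second difficulty. Two collective behaviors may be almost equally good while a mixture of them is poor. Near such a tie, independent samples split the population, even though every estimate is accurate. On a heterogeneous graphon there can be exponentially many behaviors to choose among. This leads to our question:

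> *What is the smallest optimality gap achievable with $\kappa$ independent neighbor samples per agent, and how does it depend on the heterogeneity of the graphon?*

### 1.1 Contributions

- **Lower bound (Theorem 4.1).** One fixed model with 22 states and two actions forces the gaps below, for every policy and any amount of training.
- **Matching policy (Theorem 4.2).** A memoryless policy that uses the identities of the sampled neighbors attains them.
- **Consequence for `GMFS` (§4).** The $\tilde O(\kappa^{-1/2})$ guarantee cannot hold for the team return, even on the constant graphon.

| | rank one | rank $d\le\sqrt\kappa$ | unrestricted rank |
|---|---|---|---|
| $\gamma(1+L)<1$ | $\kappa^{-1/4}$ | $\kappa^{-1/4}$ | $\kappa^{-1/4}$ |
| $\gamma(1+L)>1$ | $\kappa^{-\theta/(2+2\theta)}$ † | $(d^{1-\theta}/\kappa)^{\theta/(2+2\theta)}$ † | $\kappa^{-\theta/4}$ |

Entries marked † are tight up to $O(\sqrt{\ln\kappa})$. The others are tight up to constants.

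### 1.2 Related Literature

**Subsampled Mean-Field RL.** Rates of $\tilde O(\kappa^{-1/2})$ are stated for teams coupled through a global agent (Anand, Karmarkar & Qu, 2025), for approximate Nash equilibria of such teams (Anand & Karmarkar, 2026), and for graphon teams (Anand et al., 2026). We study the last model, for which we know of no published lower bound in $\kappa$.

**Mean-Field Control.** Bayraktar & Kara (2024) give an example in which agents lose by choosing different optimal policies. Motte & Pham (2022) bound the finite-population error using a Hölder exponent of the same form as $\theta$, and Mekkaoui & Pham (2026) treat non-exchangeable populations. Those errors vanish as the population grows. Ours does not.

**Replicability.** A replicable algorithm usually returns the same output on independent samples when its random seed is shared. Our rank-one lower bound adapts the coin argument of Impagliazzo et al. (2022). Hopkins et al. (2024) connect replicability in high dimension with isoperimetry, which is the intuition behind Lemma B.2. Their bounds do not apply directly, because our agents each output one bit, may use different rules, and need not agree. Hopkins, Impagliazzo & Ye (2025) obtain approximately replicable classifiers by averaging hypotheses. We must instead select from a nonconvex set of collective behaviors. We start from the exponential mechanism (McSherry & Talwar, 2007) with correlated sampling (Ghazi et al., 2021), and add Gaussian perturbations to obtain a dimension-free bound on the distance between outputs.

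**Other Related Work.** We use random parity checks (Gallager, 1962) and the clustering of their approximate solutions (as in Anshu et al., 2023). That clustering obstructs stable algorithms is the overlap gap principle (Gamarnik, 2021). The Hessian trace bound for Gaussian smoothing follows Abernethy et al. (2014). Lemma C.4 is an instance of approachability through online learning (Abernethy et al., 2011).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\mathrm{TV}$ for total variation distance. We set $\operatorname{sgn}0=1$. Positive constants $c,C,\kappa_0$ depend only on the parameters $\gamma,L,w_0,|\mathcal S|$ introduced below, and $c,C$ may change between occurrences. The relation $\asymp$ is equality up to such constants.

**Graphons.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Put $w_{ij}=W(i/n,j/n)$ for $i\ne j$, $w_{ii}=0$, and $\bar w_{ij}=w_{ij}/\sum_l w_{il}$. Write $\bar W=(\bar w_{ij})$. By the *rank* we mean that of the matrix $(W(i/n,j/n))_{i,j}$, diagonal included.

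### 2.1 Problem Formulation

We use the model of Anand et al. (2026). There are $n$ agents with finite state and action spaces $\mathcal S,\mathcal A$. Agent $i$ has neighborhood distribution $g_i(s)=\sum_j\bar w_{ij}\mathbf 1\{s_j=s\}$. Given the current states and actions, agents move independently according to $P(\cdot\mid s_i,a_i,g_i)$. The team return from joint state $\mathbf s$ is
$$V^\pi(\mathbf s)=\mathbb E\sum_{t\ge0}\frac{\gamma^t}{n}\sum_i r\big(s_i(t),a_i(t),g_i(t)\big).$$
Let $V^*$ and $Q^*$ be the optimal value functions of this $n$-agent problem.

**Assumption 2.1 (Regularity).** We have $|r|\le1$. As functions of $g$ in total variation, $r$ is $2$-Lipschitz and $P$ is $L$-Lipschitz, where $L\ge1$.

**Assumption 2.2 (Positive weights).** $W\ge w_0$ for a fixed $w_0\in(0,1/2]$.

The first assumption is that of `GMFS`, with rewards normalized. The second is additional. It strengthens the lower bound and is used by the upper bound.

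**Definition 2.3 ($\kappa$-sampled policy).** In each round, agent $i$ sees its own state and $\kappa$ pairs $(J,s_J)$ with $J\sim\bar w_{i,\cdot}$. These draws are independent of each other and of all other randomness. Its action may depend on its index, its observation history, private randomness, the entire model, and a shared seed independent of the initial state.

This includes the execution algorithm of `GMFS`, with the training data as the seed. Throughout, we set $\Lambda=1+L$, assume $\gamma\Lambda\ne1$, and define
$$\theta=\min\Big\{1,\frac{\ln(1/\gamma)}{\ln\Lambda}\Big\},\qquad \Psi(\kappa,d)=\Big(\frac{\min\{d,\sqrt\kappa\}^{1-\theta}}{\kappa}\Big)^{\theta/(2+2\theta)}.$$

## 3 A Hard Model and a Coordinating Policy

**The hard model.** Agents are *workers* or *inspectors*, and $\mathcal A=\{\pm1\}$. A worker starts in a state $(x,b)\in\{\pm1\}^2$. On action $u$ it moves to $(x,b,u)$, and one step later to the state `up`.

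For a distribution $g$, let $X,B,U$ be the means of the coordinates $x,b,u$, counting a missing coordinate as zero. Let
$$\mathcal K=\{-400,-396,\dots,400\},\qquad \operatorname{opp}(a,a')=\tfrac12(|a|+|a'|-|a+a'|).$$
Thus $\operatorname{opp}(a,a')$ is $\min\{|a|,|a'|\}$ when the signs are opposite, and zero otherwise. Each inspector carries one of four tests $h(U,B,X)$:
$$h_{\rm bit}=\big||U|-|B|\big|,\quad h_{\rm parity}=\min_{k\in\mathcal K}\Big|U-\frac{kB}{400}\Big|,\quad h_{\rm sign}=\operatorname{opp}(U,X),\quad h_{\rm balance}=|U|.$$
It moves from $(h,0)$ to $(h,1)$. It then moves to `down` with probability $h/4$, and otherwise to `up`.

An `up` agent goes `down` with probability $\min\{1,Lg(\texttt{down})\}$ and otherwise stays `up`. The state `down` is absorbing and has reward $-1$. All other rewards are zero.

There are $4+8+8+2=22$ states. Each test is $4$-Lipschitz in total variation, so Assumption 2.1 holds. Starting from the initial worker and inspector states, only the workers' first actions matter.

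**The coordinating policy.** A *target* specifies a team return and a trajectory of neighborhood distributions. A *plan* gives every agent a rule that uses only time and its own state. Mixing plans for nearby targets is harmless, so agents need only agree approximately on the target.

> **Algorithm 1: Stable Target Selection (one round, agent $i$)**
> 1. Convert the neighbor samples into uniform samples of the population by rejection.
> 2. Using a fresh shared seed, apply the selection rule of Lemma D.1 to $K$ disjoint batches. Take the strict majority target if one exists, and otherwise the first target.
> 3. Fit a plan to this target on one more batch (Lemma C.4).
> 4. Play the first action that this plan prescribes for agent $i$.

Appendix E gives the parameters.

## 4 Theoretical Guarantees and Analysis

**Theorem 4.1 (Lower bound).** *Let $\kappa\ge\kappa_0$, $n\ge\kappa^3$ and $d\ge1$. For the model of §3, there are a graphon of rank at most $d$ with values in $[1/2,1]$ and an initial distribution $\mathcal D$ such that every $\kappa$-sampled policy satisfies*
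$$\mathbb E_{\mathbf s\sim\mathcal D}\big[V^*(\mathbf s)-V^\pi(\mathbf s)\big]\ge c\,\Psi(\kappa,d).$$
*For $d=1$, the graphon is $W\equiv1$, and a shared deterministic rule $a_i=\pi(s_i,g_i)$ attains $V^*$ on the support of $\mathcal D$.*

**Theorem 4.2 (Upper bound).** *Let $n\ge\kappa\ge\kappa_0$. Every system of rank at most $d$ satisfying Assumptions 2.1 and 2.2 has a memoryless $\kappa$-sampled policy with*
$$\max_{\mathbf s}\big[V^*(\mathbf s)-V^\pi(\mathbf s)\big]\le C\min\big\{\kappa^{-\theta/4},\ \Psi(\kappa,d)\sqrt{\ln\kappa}\big\}.$$

Since $\Psi=\kappa^{-\theta/4}$ when $\theta=1$ or $d\ge\sqrt\kappa$, the two theorems give the table in §1.1.

**Sample complexity and optimality.** In large populations, the number of neighbors necessary and sufficient for gap $\epsilon$ is, up to logarithms,
$$\min\big\{d^{1-\theta}\epsilon^{-2-2/\theta},\ \epsilon^{-4/\theta}\big\}.$$
This is always at least $\epsilon^{-4}$, whereas estimating a neighborhood takes $\epsilon^{-2}$ samples.

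**Shared randomness.** If performance is averaged over a known initial distribution, the seeds in Theorem 4.2 can be fixed to values at least as good as average. Both bounds therefore also hold for time-dependent policies with no shared randomness under that criterion.

**Comparison with `GMFS`.** Theorem 4.3 of Anand et al. (2026) is presented as implying a $\tilde O(\kappa^{-1/2})$ gap in team return. The case $d=1$ of Theorem 4.1 contradicts that conclusion, even against shared policies that see only $(s_i,g_i)$. One step that fails is their Lemma D.6. It needs the actions played by agent $i$ and its sampled neighbors to maximize $i$'s estimated $Q$-function, but each neighbor acts on a different sample. We make no claim about the auxiliary problem in which one agent controls its neighbors' actions.

## 5 Proof Outline

**Step 1: The Population Responds Smoothly.** A hidden parameter $y$ slightly biases the workers' bits. Each worker sees few bits, so its expected action is Lipschitz in $y$. Independent sampling makes the population concentrate around these expectations.

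**Step 2: The Graphon Demands a Codeword.** Through a graphon of rank $O(D)$, inspectors read $D$ linear statistics of the actions. They test whether these form the codeword encoding $\operatorname{sgn}y$. Approximate codewords lie in separated clusters, and we show that a Lipschitz response must often fall between clusters or have wrong signs. If a fraction $F$ of agents then fails, the resulting cascade costs order $F^\theta$.

**Step 3: Approximate Agreement Is Dimension-Free.** The bounded Frobenius norm of $\bar W$ gives the target set bounded Gaussian width. Shared Gaussian perturbations of size $\sigma$ then bring independently selected targets within expected distance $O(1/(\sigma\sqrt\kappa))$. At low rank the targets also coincide with high probability. Up to logarithms, the loss is $\sigma^\theta+d^{(1-\theta)/2}/(\sigma\sqrt\kappa)$ for $d\le\sqrt\kappa$, and optimizing $\sigma$ gives $\Psi$.

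## 6 Conclusion

With independent neighbor samples, the cost of agreement exceeds the cost of estimation. The minimax gap is $\Theta(\kappa^{-1/4})$ when $\gamma(1+L)<1$. Above that threshold it grows polynomially with the rank of the graphon, until the rank reaches $\sqrt\kappa$.

**Limitations and Future Work.** Algorithm 1 assumes a known model, uses neighbor identities, and is not computationally efficient. Its role is to show that the lower bound is sharp. It does not cover graphons with zeros, such as the radial graphon. For $d>1$, the hard graphon depends on $n$ and $\kappa$. We leave open the factor $\sqrt{\ln\kappa}$ and the critical case $\gamma(1+L)=1$. Protocols that correlate different agents' samples fall outside Definition 2.3.

## Impact Statement

This work is theoretical. It indicates that sampling budgets chosen for estimation accuracy can be too small for tasks that require coordination.

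---

**Outline of the Appendices.**

- Appendix A collects background results.
- Appendix B proves Theorem 4.1.
- Appendix C reduces team control to choosing a target.
- Appendix D analyzes the selection rule.
- Appendix E proves Theorem 4.2.

## A Mathematical Background

Let $p_i=\sum_jw_{ij}/\sum_{l,j}w_{lj}$. Symmetry and Assumption 2.2 give
$$\bar w_{ij}\le C/n,\qquad p_i\asymp1/n,\qquad \sum_ip_i\bar w_{ij}=p_j.\tag{1}$$
Splitting the sum where $\Lambda^tx$ reaches $1$ gives
$$\sum_{t\ge0}\gamma^t\min\{1,\Lambda^tx\}\asymp\min\{1,x\}^\theta\qquad(x\ge0).\tag{2}$$

Let $Z$ be a standard Gaussian vector in a Euclidean space. The Gaussian width of a bounded set $\mathcal F$ is $\operatorname{gw}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|\langle Z,f\rangle|$. It is at most $2\mathbb E\sup_f\langle Z,f\rangle+\sup_f\|f\|$. We use three standard facts (Vershynin, 2018, Chapter 7).

- *Sudakov–Fernique:* a $1$-Lipschitz map of $\mathcal F$ does not increase $\mathbb E\sup_f\langle Z,f\rangle$.
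- *Sudakov:* $\mathcal F$ contains a $\sigma$-net of log-cardinality at most $C\operatorname{gw}(\mathcal F)^2/\sigma^2$.
- *Gaussian integration by parts:* $\mathbb E\langle Z,F(Z)\rangle=\mathbb E\operatorname{div}F(Z)$ for smooth Lipschitz vector fields $F$.

**Lemma A.1 (Resampling inequalities).** *Let $\mathsf x,\mathsf x'$ be independent i.i.d. samples of size $k$. Let $\mathsf x^{(m)}$ be $\mathsf x$ with entry $m$ replaced by $\mathsf x'_m$. For bounded $F$ with values in a Euclidean space, put $\Sigma=\sum_m\|F(\mathsf x)-F(\mathsf x^{(m)})\|^2$. Then*
$$\mathbb E\|F(\mathsf x)-F(\mathsf x')\|^2\le\mathbb E\Sigma,\qquad \mathbb E\|F(\mathsf x)-F(\mathsf x')\|\le C\,\mathbb E\sqrt\Sigma.$$

*Proof.* The first bound is the Efron–Stein inequality. For the second, the $L^1$ Poincaré inequality (Ben Efraim & Lust-Piquard, 2008) says that every real function $h$ on the uniform cube $\{\pm1\}^k$ satisfies
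$$\mathbb E|h-\mathbb Eh|\le C\,\mathbb E\Big(\sum_m|h(\varepsilon)-h(\varepsilon^{\oplus m})|^2\Big)^{1/2},$$
where $\oplus m$ flips coordinate $m$. It extends to vector-valued $h$: apply it to $\langle Z,h\rangle$, average over $Z$, and use Jensen's inequality on the right.

Take $h(\varepsilon)=F(\mathsf x^\varepsilon)$, where $\varepsilon_m$ chooses between $\mathsf x_m$ and $\mathsf x'_m$. The pair $(\mathsf x^\varepsilon,\mathsf x^{-\varepsilon})$ has the law of $(\mathsf x,\mathsf x')$. The triangle inequality through $\mathbb E_\varepsilon h$ finishes the proof. ∎

## B Lower Bound on the Performance Gap

### B.1 Lipschitz Maps Cannot Encode

A *check* is a tuple $E\in[D]^{400}$. A vector $z\in\{\pm1\}^D$ satisfies it if $\prod_{\ell\in E}z_\ell=1$, counting multiplicity. The distance from $\sum_{\ell\in E}z_\ell$ to $\mathcal K$ is $0$ if the check is satisfied and $2$ otherwise.

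**Lemma B.1 (Parity checks).** *There is an absolute constant $D_0$ such that for odd $D\ge D_0$ there are $D'=(D-1)/2$ checks with the following property. Every subset of $[D]$ with size in $[D/200,D/100]$ meets at least $D'/10$ checks an odd number of times.*

*Proof.* Choose the checks independently and uniformly. A set of density $x\in[1/200,1/100]$ meets a check oddly with probability $(1-(1-2x)^{400})/2\ge0.49$. By Hoeffding's inequality, it violates the claim with probability at most $e^{-0.3D'}$. There are at most $(100e)^{D/100}\le e^{0.06D}$ such sets, so a union bound applies. ∎

Fix these checks. Their solutions form a linear code of dimension at least $D/2$. Hence there is $I\subseteq[D]$ with $|I|\ge D/2$ such that every sign pattern on $I$ extends to a codeword. Let $n_\ell$ count the occurrences of $\ell$ in checks. For $v\in\mathbb R^D$ and $y\in[-1,1]^I$, define
$$\operatorname{Code}(v)=\frac1D\Big[\sum_\ell(1+n_\ell)\big||v_\ell|-1\big|+\sum_E\operatorname{dist}\Big(\sum_{\ell\in E}v_\ell,\mathcal K\Big)\Big],\qquad \operatorname{Sign}(v,y)=\frac1D\sum_{\ell\in I}\operatorname{opp}(v_\ell,y_\ell).$$

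**Lemma B.2 (No smooth encoder).** *Let $v:[-1,1]^I\to\mathbb R^D$ be $M$-Lipschitz and let $y$ be uniform. Put $q_1=\Pr[\operatorname{Code}(v(y))>1/400]$ and $q_2=\Pr[\operatorname{Sign}(v(y),y)>1/400]$. Then*
$$(2+100M/D)\,q_1+2q_2\ge1/5.$$

*Proof.* Call a sign vector a *near-codeword* if it violates fewer than $D'/20$ checks. By Lemma B.1, two near-codewords cannot have Hamming distance in $[D/200,D/100]$. Being at distance less than $D/200$ is therefore an equivalence relation on them. Its classes, the *clusters*, have $\ell_1$-diameter less than $D/100$ and mutual $\ell_1$-distance greater than $D/50$.

Choose a point $z^{\mathcal C}$ in each cluster $\mathcal C$. With $\chi(t)=\min\{1,(2-t)_+\}$, set
$$\phi_{\mathcal C}(y)=\chi\Big(\frac{200}{D}\operatorname{dist}_{\ell_1}(v(y),\mathcal C)\Big),\qquad \psi(y)=\sum_{\mathcal C}\phi_{\mathcal C}(y)z^{\mathcal C}.$$
The functions $\phi_{\mathcal C}$ have disjoint supports and are $(200M/\sqrt D)$-Lipschitz.

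Suppose $\operatorname{Code}(v(y))\le1/400$, and let $z=\operatorname{sgn}v(y)$. Then $\|v(y)-z\|_1\le D/400$. By the triangle inequality, twice the number of checks violated by $z$ is at most $D\operatorname{Code}(v(y))$. So $z$ violates at most $D/800$ checks and lies in a cluster $\mathcal C$. Near $y$ we have $\phi_{\mathcal C}=1$, and all the gradients vanish.

Integrating by parts in each coordinate and applying Cauchy–Schwarz gives
$$\mathbb E\sum_{\ell\in I}y_\ell\psi_\ell(y)=\mathbb E\sum_{\mathcal C}\sum_{\ell\in I}\frac{1-y_\ell^2}{2}z^{\mathcal C}_\ell\,\partial_\ell\phi_{\mathcal C}(y)\le100Mq_1.\tag{3}$$

For a lower bound, note that $y_\ell z_\ell<0$ implies $|y_\ell|\le\operatorname{opp}(v_\ell,y_\ell)+||v_\ell|-1|$. If both Code and Sign are at most $1/400$, it follows that
$$\sum_{\ell\in I}y_\ell\psi_\ell\ge\sum_{\ell\in I}y_\ell z_\ell-D/100\ge\|y\|_1-D/50.$$
In all cases the sum is at least $\|y\|_1-2D$. Since $\mathbb E\|y\|_1\ge D/4$, the left side of (3) is at least $0.23D-2D(q_1+q_2)$. ∎

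### B.2 From Population Responses to Returns

We call the negative of the return the *loss*.

**Lemma B.3 (Cascade).** *If a fraction $F$ of agents is `down` and the rest are `up`, the expected loss is $\asymp F^\theta$.*

*Proof.* Let $P_t=\sum_ip_i\mathbf 1\{s_i(t)=\texttt{down}\}$, so $P_0\asymp F$. By (1), $\sum_ip_ig_i(\texttt{down})=P_t$ and $g_i(\texttt{down})\le CP_t$. Since $x-x^2\le\min\{1,x\}\le x$ for $x\geq0$,
$$\Lambda P_t-CP_t^2\le\mathbb E[P_{t+1}\mid\mathbf s(t)]\le\Lambda P_t,\qquad \operatorname{Var}(P_{t+1}\mid\mathbf s(t))\le CP_t/n.$$
Thus $\mathbb EP_t\le\Lambda^tP_0$. As $P_0$ is zero or at least $c/n$, also
$$\mathbb EP_t^2\le\Lambda^{2t}(P_0^2+CP_0/n)\le C\Lambda^{2t}P_0^2.$$
Iterating the lower bound gives $\mathbb EP_t\ge\Lambda^tP_0(1-C\Lambda^tP_0)$. Since $P_t$ is nondecreasing, $\mathbb EP_t\asymp\min\{1,\Lambda^tP_0\}$ for all $t$. Apply (2). ∎

Both hard instances have $N=\lceil n/2\rceil$ workers, with fixed bits $b_j$. The other agents are inspectors. Given a hidden parameter $y$, the bits $x_j$ are independent, with means $m_j(y)\in[-1/2,1/2]$ satisfying
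$$\frac1N\sum_j\big(m_j(y)-m_j(y')\big)^2\le\sigma^2|y-y'|^2.\tag{4}$$
Fix a policy and condition on its seed. Let $U_i,B_i,X_i$ be inspector $i$'s readings at time 1, and define
$$\bar u_j(y)=\mathbb E[u_j\mid y],\qquad \bar F(y)=\frac1{4n}\sum_{\text{inspectors }i}h_i\big(\mathbb E[U_i\mid y],B_i,\mathbb E[X_i\mid y]\big).$$

**Lemma B.4 (Population response).** *For $n\ge\kappa^3$:*

*(a) $\frac1N\sum_j(\bar u_j(y)-\bar u_j(y'))^2\le C\kappa\sigma^2|y-y'|^2$.*

*(b) The expected loss given $y$ lies between $c\bar F(y)^\theta-C\kappa^{-\theta/2}$ and $C\bar F(y)^\theta+C\kappa^{-\theta/2}$. This also holds if the workers are told $y$.*

*Proof.* (a) Write $\Delta_l=m_l(y)-m_l(y')$. The KL divergence between the two laws of $x_l$ is at most $\frac43\Delta_l^2$. Given its sampled indices, worker $j$ sees its own bit and the sampled bits. Pinsker's inequality and (1) give
$$(\bar u_j(y)-\bar u_j(y'))^2\le C\Delta_j^2+\frac{C\kappa}N\sum_l\Delta_l^2.$$
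Average over $j$ and use (4).

(b) Condition on $y$. The sets of agents seen by two distinct workers, themselves included, intersect with probability at most $C\kappa^2/n$. Given disjoint sets, their actions are independent. Their conditional means are also independent, as each depends only on that worker's indices. So their covariance is at most $C\kappa^2/n\le C/\kappa$ in absolute value.

Hence $U_i$ and $X_i$ have variance at most $C/\kappa$. The tests are Lipschitz and the inspectors move independently, so the fraction $F$ that is `down` at time 2 satisfies $\mathbb E|F-\bar F|\le C\kappa^{-1/2}$. Finish with Lemma B.3, the inequality $|F^\theta-\bar F^\theta|\le|F-\bar F|^\theta$, and Jensen's inequality. ∎

### B.3 Proof of Theorem 4.1 at Rank One

Take $W\equiv1$, $b_j=1$ and $\sigma=\kappa^{-1/(2+2\theta)}$. Let $y$ be uniform on $[-1,1]$ and $m_j(y)=\sigma y/2$. Divide the inspectors evenly between bit and sign tests.

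Each worker can compute $\sum_jx_j=x_i+(n-1)X(g_i)$ from $(s_i,g_i)$. If all play its sign, every test vanishes. So $V^*=0$.

For a $\kappa$-sampled policy, $v=\frac1N\sum_j\bar u_j$ is $C\sigma\sqrt\kappa$-Lipschitz, and
$$\bar F(y)\ge c\big[1-|v(y)|+\operatorname{opp}(v(y),\sigma y/2)\big].$$
If $v$ has a zero, then $|v|\le1/2$ with probability at least $c/(\sigma\sqrt\kappa)=c\sigma^\theta$. Otherwise $v$ has constant sign. In that case, with probability $1/4$ we have $yv<0$ and $|y|\ge1/2$, and so $\bar F\ge c\sigma$.

In both cases $\mathbb E\bar F^\theta\ge c\sigma^\theta$. Since $\kappa^{-\theta/2}=o(\sigma^\theta)$, Lemma B.4(b) gives loss at least $c\Psi(\kappa,1)$ for every seed. ∎

### B.4 Proof of Theorem 4.1 at General Rank

Put $\bar d=\min\{d,\sqrt\kappa\}$. If $\bar d<2D_0+5$, the rank-one instance suffices. Otherwise let $D$ be the largest odd integer with $2D+1\le\bar d$, and set $\sigma=\Psi(\kappa,d)^{1/\theta}$. Then $D\ge D_0$, $D\asymp\bar d$ and $D\sigma^2\le1$.

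**Worker features.** Extend $y\in[-1,1]^I$ by zero to $\mathbb R^D$. For $\omega,z\in\{\pm1\}^D$, let
$$f_z(\omega)=\operatorname{sgn}\langle z,\omega\rangle,\qquad m_y(\omega)=\tfrac12\sin(\sigma\langle y,\omega\rangle).$$
For uniform $\omega$, both have mean zero. Also $\mathbb E[\omega f_z]=\delta z$, where $\delta=\frac1D\mathbb E|\sum_\ell\omega_\ell|\asymp D^{-1/2}$. Finally $\mathbb E[\omega m_y]=t(y)$, where
$$t_\ell(y)=\tfrac12\sin(\sigma y_\ell)\prod_{l\ne\ell}\cos(\sigma y_l).$$
Since $D\sigma^2\le1$, $t_\ell(y)$ has the sign of $y_\ell$ and magnitude at least $\sigma|y_\ell|/8$.

Choose worker features $\omega_1,\dots,\omega_N\in\{\pm1\}^D$ such that the empirical means of
$$f_z,\quad m_y,\quad \omega_\ell f_z,\quad \omega_\ell m_y,\quad \omega_\ell\omega_l$$
are all within $\kappa^{-1/2}$ of their expectations, for every $z$, $y$ and coordinates $\ell,l$. Independent uniform features work. It suffices to achieve half this error with $y$ on a grid of mesh $\kappa^{-1/2}/(4D)$. That gives $e^{CD\ln\kappa}$ conditions, each failing with probability at most $2e^{-cN/\kappa}$, and $N/\kappa\ge\kappa^2/2$.

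In particular, since $D\le\sqrt\kappa$,
$$\frac1N\sum_j\omega_j\omega_j^\top\preceq2\,\mathrm{Id}.\tag{5}$$
Let $y$ be uniform, $m_j(y)=m_y(\omega_j)$ and $b_j=f_{\mathbf 1}(\omega_j)$. Then (5) implies (4).

**The graphon.** List the following tests, each with a vector $\zeta\in\mathbb R^D$. Here $e_\ell$ is a standard basis vector.

- For each $\ell$, take $1+n_\ell$ bit tests with $\zeta=e_\ell$.
- For each check $E$, take a parity test with $\zeta=\frac1{400}\sum_{\ell\in E}e_\ell$.
- For each $\ell\in I$, take a sign test with $\zeta=e_\ell$.
- Take $D$ balance tests with $\zeta=0$.

The list has length $\asymp D$. Divide the inspectors as evenly as possible among its entries. Set $\zeta_i=0$ for workers and $\omega_i=0$ for inspectors. Let $W$ be the step graphon with
$$W(i/n,j/n)=\tfrac14\big(3+\langle\zeta_i,\omega_j\rangle+\langle\omega_i,\zeta_j\rangle\big).$$
It has values in $[1/2,1]$ and rank at most $2D+1\le d$.

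Define $u_0=\frac1N\sum_j\bar u_j$ and $v=\frac1{\delta N}\sum_j\bar u_j\omega_j$. With $\lambda_i=N/(4\sum_jw_{ij})\asymp1$, inspector $i$ has
$$\begin{aligned}\mathbb E[U_i\mid y]&=\lambda_i\big(3u_0+\delta\langle\zeta_i,v\rangle\big),\\ B_i&=\lambda_i\delta\langle\zeta_i,\mathbf 1\rangle+O(\kappa^{-1/2}),\\ \mathbb E[X_i\mid y]&=\lambda_i\langle\zeta_i,t(y)\rangle+O(\kappa^{-1/2}).\end{aligned}\tag{6}$$

**The optimum.** Suppose the workers know $y$ and play $u_j=f_z(\omega_j)$, where $z$ is a codeword extending $\operatorname{sgn}y$ on $I$. Then $|u_0|$ and $\delta\|v-z\|_\infty$ are at most $\kappa^{-1/2}$. By (6), $\bar F\le C\kappa^{-1/2}$. Given $\mathbf s$, knowledge of $y$ cannot raise the return above $V^*(\mathbf s)$. Lemma B.4(b) therefore yields $\mathbb EV^*\ge-C\kappa^{-\theta/2}$.

**Sampled policies.** The balance tests give $|u_0|\le C\bar F$. All tests are Lipschitz and positively homogeneous. Removing $u_0$ and the error terms from (6) thus gives
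$$\delta\operatorname{Code}(v)+\frac1D\sum_{\ell\in I}\operatorname{opp}(\delta v_\ell,t_\ell(y))\le C\bar F+C\kappa^{-1/2}.$$
Since $\delta\ge c\sigma$, the second term on the left is at least $c\sigma\operatorname{Sign}(v,y)$.

By (5) and Lemma B.4(a), $v$ is $M$-Lipschitz with $M=C\sigma\sqrt{\kappa D}$. Lemma B.2 gives $q_2\ge1/20$ or $q_1\ge c\min\{1,D/M\}$. Hence
$$\mathbb E\bar F^\theta+C\kappa^{-\theta/2}\ge c\max\{\delta^\theta q_1,\sigma^\theta q_2\}\ge c\min\Big\{\sigma^\theta,\frac{D^{(1-\theta)/2}}{\sigma\sqrt\kappa}\Big\}\ge c\sigma^\theta.$$
The last step uses $\sigma^{1+\theta}=\bar d^{(1-\theta)/2}\kappa^{-1/2}$. By Lemma B.4(b), the gap is at least $c\sigma^\theta-C\kappa^{-\theta/2}$ for every seed. As $\sigma\ge\kappa^{-1/(2+2\theta)}$, this is at least $c\Psi(\kappa,d)$ for $\kappa\ge\kappa_0$. ∎

## C Reduction to Target Selection

Set $T=\lceil\ln\kappa/\ln(1/\gamma)\rceil$ and $q=(1+\gamma)/2$, so that $\gamma<q<1$ and $q\Lambda>1$. Equip $\mathcal L=\mathbb R^{[n]\times\mathcal S}$ with $\langle f,f'\rangle=\frac1n\sum_{j,s}f(j,s)f'(j,s)$. The matrix $\bar W$ acts on the first index.

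For $\mathsf x=(j,s)$, define $e_{\mathsf x}\in\mathcal L$ by $\langle f,e_{\mathsf x}\rangle=f(\mathsf x)$. Fix the current joint state $\mathbf s$. A *uniform sample* is $\mathsf x=(J,s_J)$ with $J$ uniform on $[n]$. With $\mu=\mathbb Ee_{\mathsf x}$, we have $\|\mu\|=1$ and $\mathbb Ef(\mathsf x)^2\le\|f\|^2$.

**Targets and plans.** The set $\mathcal Y$ of targets consists of pairs $Y=(R,G)$ with $|R|\le1/(1-\gamma)$ and $G=(\bar Wm_t)_{t=0}^T$, where each $m_t(j,\cdot)$ is a distribution. We use the Euclidean norm
$$\|Y\|^2=R^2+\sum_tq^{2t}\|G_t\|^2.$$
A plan $\xi$ gives each agent a distribution over maps $\{0,\dots,T\}\times\mathcal S\to\mathcal A$.

Run agent $j$'s part of $\xi$ from state $s$, with its neighborhood *frozen* to $G_t(j)$ at each time $t$. Let $\tilde R$ be its expected discounted reward through time $T$, and $\tilde m_t$ its state law. Define
$$\Phi^{G,\xi}(j,s)=\big(\tilde R,\ (n\bar w_{ij}\tilde m_t)_{t,i}\big),\qquad \mathcal O(G,\xi)=\frac1n\sum_j\Phi^{G,\xi}(j,s_j).$$
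Thus $\mathcal O$ is the expected return and neighborhood trajectory generated by the frozen agents. It is affine in $\xi$, and $\|\Phi\|\le C$. The *defect* of a target is
$$\operatorname{def}(Y)=\min_\xi\|\mathcal O(G,\xi)-Y\|.$$

Replacing $G$ by $G'$ changes $\tilde m_t$ by at most $C\sum_{u<t}|G_u(j)-G'_u(j)|$. It changes $\tilde R$ by at most $C\sum_u\gamma^u|G_u(j)-G'_u(j)|$. Young's convolution inequality and $\gamma<q<1$ give
$$\|\mathcal O(G,\xi)-\mathcal O(G',\xi)\|\le C\|Y-Y'\|.\tag{7}$$
In particular, def is $C$-Lipschitz.

**Duality.** For $\lambda=(\lambda_R,(\lambda_t)_t)$ with $\|\lambda\|\le1$, put $A_t=\bar W^\top(q^t\lambda_t)$. Set $v_{T+1}=0$ and
$$v_t(j,s)=\max_a\Big\{\lambda_R\gamma^tr(s,a,G_t(j))+q^tA_t(j,s)+\sum_{s'}P(s'\mid s,a,G_t(j))\,v_{t+1}(j,s')\Big\}.\tag{8}$$
By dynamic programming, $v_0^{G,\lambda}(j,s)=\max_\xi\langle\lambda,\Phi^{G,\xi}(j,s)\rangle$. The greedy plan attains this for all $(j,s)$ at once. The dual formula for distance to a compact convex set gives
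$$\operatorname{def}(Y)=\max_{\|\lambda\|\le1}\big[\langle\lambda,Y\rangle-\langle v_0^{G,\lambda},\mu\rangle\big].\tag{9}$$
Let $\mathcal F_t$ be the set of all $v_t^{G,\lambda}$. Neither $\mathcal Y$ nor $\mathcal F_t$ depends on $\mathbf s$.

**Lemma C.1 (Complexity).** *We have $\operatorname{gw}(\mathcal Y)\le C$, $\operatorname{gw}(\mathcal F_t)\le Cq^{t/2}$ and $\|v_t\|_\infty\le Cq^t$. For $\sigma\ge\kappa^{-1/2}$, both $\mathcal Y$ and $\mathcal F_0$ contain $\sigma$-nets of log-cardinality at most $C\min\{\sigma^{-2},d\ln^2\kappa\}$.*

*Proof.* Each $G_t$ and $A_t$ lies in the image of the unit ball of $\mathcal L$ under $\bar W$ or $\bar W^\top$. These images have width at most $\sqrt{|\mathcal S|}\,\|\bar W\|_F\le C$. Summing with weights $q^t$ bounds $\operatorname{gw}(\mathcal Y)$.

By (1), $\|A_t\|_\infty\le C$, so $\|v_t\|_\infty\le Cq^t$. Subtracting two instances of (8), iterating, and using Cauchy–Schwarz gives
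$$\|v_t-v_t'\|^2\le C\sum_{u\ge t}q^u\big(|\lambda_R-\lambda_R'|^2+\|G_u-G_u'\|^2+\|A_u-A_u'\|^2\big).\tag{10}$$
Sudakov–Fernique now gives $\operatorname{gw}(\mathcal F_t)\le C\sum_{u\ge t}q^{u/2}$, and Sudakov's inequality gives the first net bound.

For the second, $\bar W$ differs from a matrix of rank at most $d$ by a diagonal matrix of norm at most $C/n\le C/\kappa$. So each of the two images can be covered by $e^{Cd\ln\kappa}$ balls of radius $C/\kappa$. Take products over the $O(\ln\kappa)$ times, grid the scalar coordinate, and use (10). ∎

**Lemma C.2 (The optimum is nearly feasible).** *There is a random target with $\mathbb ER\ge V^*(\mathbf s)-C/\kappa$ and $\mathbb E\operatorname{def}(Y)\le Cn^{-1/2}$.*

*Proof.* Run an optimal centralized policy. Let $R$ be its realized return through time $T$, and let $G_t(i)=g_i(t)$. For every $\lambda$,
$$\langle\lambda,Y\rangle=\frac1n\sum_{j,t}\big[\lambda_R\gamma^tr(s_j(t),a_j(t),G_t(j))+q^tA_t(j,s_j(t))\big].$$
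Bound each summand using (8) and telescope. With $P_{j,t}=P(\cdot\mid s_j(t),a_j(t),g_j(t))$, formula (9) gives, on every trajectory,
$$\operatorname{def}(Y)\le\sum_{t<T}\ \sup_{f\in\mathcal F_{t+1}}\frac1n\sum_j\Big[f(j,s_j(t+1))-\sum_{s'}P_{j,t}(s')f(j,s')\Big].$$
Given the history through the actions at time $t$, the next states are independent with laws $P_{j,t}$. Gaussian symmetrization bounds the expectation of term $t$ by $Cn^{-1/2}\operatorname{gw}(\mathcal F_{t+1})$. Sum using Lemma C.1. ∎

**Lemma C.3 (Tracking).** *Suppose agents draw their maps independently from $\xi$, follow them in the true system, and act arbitrarily after time $T$. There is a constant $C_1\ge1$ such that, for every $Y\in\mathcal Y$, the expected return is at least*
$$R-C_1\|\mathcal O(G,\xi)-Y\|^\theta-C\kappa^{-\theta/2}.$$

*Proof.* Couple each agent with a frozen copy $\tilde s_j$ that uses the same map. Couple their transitions maximally, independently across agents. The frozen copies are then mutually independent. Put $e=\|\mathcal O(G,\xi)-Y\|+n^{-1/2}$ and
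$$D_t=\sum_jp_j\Pr[s_j(t)\ne\tilde s_j(t)],\qquad E_t=\sum_ip_i\,\mathbb E\,\mathrm{TV}(g_i(t),G_t(i)).$$
Each neighborhood of frozen copies is within $Cn^{-1/2}$ of its mean in expected total variation. These means differ from $G_t$ by at most $q^{-t}e$ in $\mathcal L$. By (1) and Assumption 2.1,
$$E_t\le D_t+Cq^{-t}e,\qquad D_{t+1}\le D_t+LE_t,\qquad D_0=0.$$
Since $q\Lambda>1$, we get $D_t+E_t\le C\Lambda^te$. The true and frozen expected rewards at time $t$ therefore differ by at most $C\min\{1,\Lambda^te\}$. The frozen return is at least $R-e$, and $e\le C$. Apply (2), and bound the rewards after time $T$ by $C/\kappa$. ∎

**Lemma C.4 (Fitting).** *Given $Y$ and $k$ independent uniform samples, one can compute a plan with $\mathbb E\|\mathcal O(G,\xi)-Y\|\le\operatorname{def}(Y)+C/\sqrt k$.*

*Proof.* Start from $\lambda^1=0$. At step $m$, let $\xi^m$ be greedy in (8) for $(G,\lambda^m)$, and set $z_m=Y-\Phi^{G,\xi^m}(\mathsf x_m)$. Let $\lambda^{m+1}$ be the projection of $\lambda^m+z_m/\sqrt k$ onto the unit ball. Since $\|z_m\|\le C$, the regret bound for online gradient ascent (Zinkevich, 2003) reads
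$$\Big\|\sum_mz_m\Big\|\le\sum_m\langle\lambda^m,z_m\rangle+C\sqrt k.$$
By (9), each summand on the right has conditional mean at most $\operatorname{def}(Y)$. The vectors $z_m-(Y-\mathcal O(G,\xi^m))$ are bounded martingale differences, so their sum has expected norm at most $C\sqrt k$. Output $\xi=\frac1k\sum_m\xi^m$. ∎

## D Dimension-Free Approximate Agreement

**Lemma D.1 (Stable selection).** *Let $1\le H\le\sqrt k$ and $\sigma\ge\sqrt{H/k}$. Let $\mathcal N$ be a finite subset of a Euclidean space and $\mathcal F$ a finite subset of $\mathcal L$. Suppose both have width at most $C$ and log-cardinality at most $CH$, and that $\|f\|_\infty\le C$ on $\mathcal F$. For $Y\in\mathcal N$, let*
$$\ell_Y(\nu)=\max_{f\in\mathcal F_Y}\big(b_{Y,f}-\langle f,\nu\rangle\big),\qquad\emptyset\ne\mathcal F_Y\subseteq\mathcal F.$$
*There is a rule that selects $Y$ from a seed and $k$ uniform samples such that, for every $\mathbf s$, two runs $Y,Y'$ with the same seed and independent samples satisfy*
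$$\mathbb E\ell_Y(\mu)\le\min_{\mathcal N}\ell_\cdot(\mu)+C\sigma,\qquad \mathbb E\|Y-Y'\|\le\frac C{\sigma\sqrt k},\qquad \Pr[Y\ne Y']\le\frac{C\sqrt H}{\sigma\sqrt k}.$$

*Proof.* **The rule.** Set $\beta=H/\sigma\le k^{3/4}$. With $\tilde Z$ standard Gaussian in $\mathcal L$, define the smoothed loss
$$S_Y(\nu)=\frac1\beta\,\mathbb E\ln\sum_{f\in\mathcal F_Y}\exp\big(\beta[b_{Y,f}-\langle f,\nu+\sigma\tilde Z\rangle]\big).$$
Then $\nabla S_Y\in\operatorname{conv}(-\mathcal F)$, and
$$|S_Y-\ell_Y|\le C\sigma,\qquad 0\le\nabla^2S_Y[e_{\mathsf x},e_{\mathsf x}]\le C\beta,\qquad \operatorname{tr}\nabla^2S_Y\le C/\sigma.\tag{11}$$
The first bound uses the width and cardinality of $\mathcal F$. The second holds because the Hessian is $\beta$ times an average of covariances of $f$. The third follows from Gaussian integration by parts and the width bound.

The seed contains independent standard Gaussians $Z$ in $\mathcal L$ and $Z'$ in the space containing $\mathcal N$. Define
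$$\rho_\nu(Y)\propto\exp\big(-\beta[S_Y(\nu+\sigma Z)-\sigma\langle Z',Y\rangle]\big),\qquad \rho=\rho_{\hat\mu},\qquad \hat\mu=\frac1k\sum_me_{\mathsf x_m}.$$
The seed also contains i.i.d. uniform pairs $(Y_t,u_t)\in\mathcal N\times[0,1]$. Output the first $Y_t$ with $u_t<\rho(Y_t)$. Given the samples and Gaussians, the output has law $\rho$.

**Accuracy.** Under a Gibbs law, the mean energy exceeds the minimum energy by at most $\ln|\mathcal N|/\beta\le C\sigma$. Hoeffding's maximal inequality gives
$$\mathbb E\max_f|\langle f,\hat\mu-\mu\rangle|\le C\sqrt{H/k}\le C\sigma.$$
Together with (11) and the width bounds, this yields
$$\mathbb E\max_Y\big|S_Y(\hat\mu+\sigma Z)-\sigma\langle Z',Y\rangle-\ell_Y(\mu)\big|\le C\sigma.$$
The first claim follows.

**Small Gibbs variances.** For vectors, let Var denote mean squared distance to the mean. Fix $\nu$ and put $f_Y=\nabla S_Y(\nu+\sigma Z)$. Integration by parts in $Z'$ and in $Z$ gives
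$$\mathbb E\langle Z',\mathbb E_{\rho_\nu}Y\rangle=\beta\sigma\,\mathbb E\operatorname{Var}_{\rho_\nu}(Y),$$
$$\mathbb E\langle Z,\mathbb E_{\rho_\nu}f_Y\rangle=\sigma\,\mathbb E\,\mathbb E_{\rho_\nu}\operatorname{tr}\nabla^2S_Y-\beta\sigma\,\mathbb E\operatorname{Var}_{\rho_\nu}(f_Y).$$
Both left sides are at most $C$ in absolute value. By (11) and $\beta\sigma=H$,
$$\mathbb E\operatorname{Var}_{\rho_\nu}(Y)\le C/H,\qquad \mathbb E\operatorname{Var}_{\rho_\nu}(f_Y)\le C/H.\tag{12}$$

**Changing one sample.** Take $\nu=\hat\mu-e_{\mathsf x_m}/k$, which is independent of $\mathsf x_m$ and $\mathsf x_m'$. Then $\rho_{\nu+e_{\mathsf x}/k}\propto\rho_\nu e^{-\varphi_Y(\mathsf x)}$, where
$$\varphi_Y(\mathsf x)=\beta\big[S_Y(\nu+\sigma Z+e_{\mathsf x}/k)-S_Y(\nu+\sigma Z)\big].$$
Taylor's theorem and (11) give
$$|\varphi_Y(\mathsf x)|\le C,\qquad \Big|\varphi_Y(\mathsf x)-\frac\beta kf_Y(\mathsf x)\Big|\le\frac{C\beta^2}{k^2}.$$
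Let $\rho^{(m)}$ be the law obtained from $\mathsf x^{(m)}$, and let $\chi_m^2=\chi^2(\rho^{(m)}\|\rho)$. All the tilts are bounded, so
$$\chi_m^2\le C\operatorname{Var}_{\rho_\nu}\big(\varphi_Y(\mathsf x_m)-\varphi_Y(\mathsf x_m')\big).$$
Using $\mathbb Ef(\mathsf x)^2\le\|f\|^2$ and (12), we obtain
$$\sum_m\mathbb E\chi_m^2\le C\Big(\frac{\beta^2}{kH}+\frac{\beta^4}{k^3}\Big)\le\frac{CH}{k\sigma^2}.\tag{13}$$
The last step uses $\beta^2H\le k^2$.

**Changing all samples.** Let $\rho'$ be the law in the second run, and $h=|\sqrt\rho-\sqrt{\rho'}|$. Let $\bar Y,\bar Y'$ be the means of the two laws, and $\varsigma^2,\varsigma'^2$ their variances. Since $|\sqrt\rho-\sqrt{\rho^{(m)}}|^2\le\chi_m^2$, Lemma A.1 and (13) give $\mathbb Eh^2\le CH/(k\sigma^2)$.

By Cauchy–Schwarz, changing sample $m$ moves $\bar Y$ by at most $\varsigma\chi_m$. Apply the second part of Lemma A.1 with the Gaussians fixed, and then average. By (12) and (13),
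$$\mathbb E\|\bar Y-\bar Y'\|\le C\,\mathbb E\Big[\varsigma\Big(\sum_m\chi_m^2\Big)^{1/2}\Big]\le C\sqrt{\frac1H\cdot\frac H{k\sigma^2}}=\frac C{\sigma\sqrt k}.\tag{14}$$

**Correlated sampling.** Consider the first pair accepted by either run. It has value $Y$ and is accepted only by the first run with probability at most $(\rho-\rho')_+(Y)$. In that case the second output is a fresh draw from $\rho'$. The same holds with the runs exchanged. So the outputs differ with probability at most $2\,\mathrm{TV}(\rho,\rho')\le2h$, which proves the third claim.

Finally, $(\rho-\rho')_+\le2\sqrt\rho\,|\sqrt\rho-\sqrt{\rho'}|$ pointwise, so $\sum_Y(\rho-\rho')_+(Y)\|Y-\bar Y\|\le2h\varsigma$. The triangle inequality through the two means gives
$$\mathbb E\big[\|Y-Y'\|\mid\rho,\rho'\big]\le2\|\bar Y-\bar Y'\|+3h(\varsigma+\varsigma').$$
The second claim follows from (12), (14), the bound on $\mathbb Eh^2$, and Cauchy–Schwarz. ∎

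## E Proof of Theorem 4.2

**Parameters.** Let $k=\lfloor w_0\kappa/(2K+2)\rfloor$. We use one of two settings:

- (I) $K=1$ and $H=\sqrt k$.
- (II) $K=\lceil8\ln\kappa\rceil$ and $H=d\ln^2\kappa$, provided that $H\le\sqrt k$.

Set $\sigma=(H^{1-\theta}/k)^{1/(2+2\theta)}$ and $\eta=\sigma^{1-\theta}/C_1\le1$. The inequality $H\le\sqrt k$ implies $\sigma\ge\sqrt{H/k}$. In setting (I), $\sigma^{-2}=H$. In both settings, Lemma C.1 therefore supplies $\sigma$-nets $\mathcal N\subseteq\mathcal Y$ and $\mathcal F\subseteq\mathcal F_0$ satisfying the hypotheses of Lemma D.1.

In (9), round each $v_0^{G,\lambda}$ to a nearest $f\in\mathcal F$. Let $b_{Y,f}$ be the supremum of $\langle\lambda,Y\rangle-\eta R$ over the $\lambda$ rounded to $f$. This defines losses of the form in Lemma D.1, with
$$\big|\ell_Y(\mu)-(\operatorname{def}(Y)-\eta R)\big|\le\sigma.$$

**Uniform samples.** Agent $i$ accepts a sampled $J$ with probability $w_0/w_{iJ}$, so accepted indices are uniform on $[n]\setminus\{i\}$. It replaces each accepted pair by $(i,s_i)$ with probability $1/n$. This produces uniform samples.

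By a Chernoff bound, it obtains the required $(K+1)k$ samples except with probability $e^{-w_0\kappa/8}$. In that event it uses an arbitrary map. Let $(Y,\xi)$ be the output of steps 2 and 3 when samples never run out. Given the seed, its law is the same for all agents.

**The selected target.** By Markov's inequality, given the seed, the law of $Y$ is pointwise at most three times that of a single run. So the three bounds of Lemma D.1 persist, with larger constants. Lemma C.2 and the Lipschitz continuity of def then give
$$\mathbb E[R-\operatorname{def}(Y)/\eta]\ge V^*(\mathbf s)-C\sigma/\eta\ge V^*(\mathbf s)-C\sigma^\theta.\tag{15}$$

Let $Y'=(R',G')$ be an independent copy of $Y$ given the seed, and put $\Delta=\mathbb E[\|Y-Y'\|\mid\text{seed},Y']$. We claim that
$$\mathbb E\Delta^\theta\le C\sigma^\theta.\tag{16}$$
In setting (I), this follows from Jensen's inequality, since $\mathbb E\Delta\le C/(\sigma\sqrt k)=C\sigma$.

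In setting (II), call a seed *bad* if two single runs differ with conditional probability greater than $1/4$. A seed is bad with probability at most $C\sqrt H/(\sigma\sqrt k)$. For any other seed, some target has single-run probability at least $3/4$. It wins the majority except with probability $e^{-K/8}\le1/\kappa$. Hölder's inequality gives
$$\mathbb E\Delta^\theta\le C\kappa^{-\theta}+(\mathbb E\Delta)^\theta\Pr[\text{bad}]^{1-\theta}\le C\kappa^{-\theta}+\frac{CH^{(1-\theta)/2}}{\sigma\sqrt k}\le C\sigma^\theta.$$

**The population's plan.** Given the seed, agents draw their maps independently. Each map's law is within $e^{-w_0\kappa/8}$ in total variation of the corresponding part of $\mathbb E[\xi\mid\text{seed}]$. Call the actual plan $\bar\xi$. Since $\mathcal O$ is affine in the plan, (7) and Lemma C.4 give
$$\|\mathcal O(G',\bar\xi)-Y'\|\le\mathbb E[\operatorname{def}(Y)\mid\text{seed}]+C\Delta+C/\sqrt k.$$
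Apply Lemma C.3 with target $Y'$. Use the subadditivity of $x^\theta$ and the bound $C_1x^\theta\le C_1\sigma^\theta+x/\eta$. By (15) and (16), following $\bar\xi$ has expected return at least
$$\mathbb E[R-\operatorname{def}(Y)/\eta]-C\,\mathbb E\Delta^\theta-C\sigma^\theta\ge V^*(\mathbf s)-C\sigma^\theta.$$

**Performance difference.** Algorithm 1 plays the first joint action $\mathbf a$ of $\bar\xi$. Continuing optimally is at least as good as continuing with $\bar\xi$. Hence $\mathbb EQ^*(\mathbf s,\mathbf a)\ge V^*(\mathbf s)-C\sigma^\theta$ for every $\mathbf s$. Seeds and samples are fresh in each round, so
$$V^*(\mathbf s)-V^\pi(\mathbf s)=\mathbb E\sum_t\gamma^t\big[V^*(\mathbf s(t))-Q^*(\mathbf s(t),\mathbf a(t))\big]\le C\sigma^\theta.$$

Setting (I) gives $C\kappa^{-\theta/4}$, which proves the theorem for $d\ge\sqrt\kappa$. For smaller $d$, the parameters of setting (II) satisfy
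$$\sigma^\theta\le C\,\Psi(\kappa,d)\,(\ln\kappa)^{\theta(3-2\theta)/(2+2\theta)}\le C\,\Psi(\kappa,d)\sqrt{\ln\kappa}.$$
If setting (II) is unavailable because $H>\sqrt k$, its value of $\sigma^\theta$ exceeds $\kappa^{-\theta/4}$. Setting (I) then already gives this bound. ∎
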